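# Multidimensional Harmonic Retrieval Near the Parameter Count via Atomic Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many $d$-dimensional sinusoids with arbitrary complex amplitudes can be retrieved by atomic norm minimization from an array of $n$ regularly spaced samples. Existing guarantees assume a minimum separation, and they cover a fraction of $n$ that is exponentially small in $d$. We show that the convex program suffers no such loss. For every dimension and every cubic array of odd side length, the largest number of frequencies it can resolve, robustly to small displacements, lies between $cn/(d\log 2d)$ and $n/(d+1)$, where $c$ is a numerical constant. We also show that an exponential loss is unavoidable under the usual separation condition, and for any dual certificate that handles all sign patterns linearly.

**Index Terms**—atomic norm, dual certificate, multidimensional harmonic retrieval, super-resolution

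## I. INTRODUCTION

Many estimation tasks reduce to retrieving a mixture of multidimensional sinusoids. In channel sounding, a path has a delay, a Doppler shift, and two angles at each end of the link, which together form a six-dimensional frequency. MIMO radar and magnetic resonance spectroscopy lead to the same model. Each added dimension multiplies the number of samples, and one would like the number of resolvable components to keep pace.

Subspace methods do not achieve this. Consider a $d$-dimensional array with $n=(2L+1)^d$ entries. The matrix pencil method [2], the identifiability analysis of [3], and Enhanced Matrix Completion [4] arrange the samples in a multi-fold Hankel matrix. Its smaller side is at most $(L+1)^d$, or about $2^{-d}n$. A count of parameters suggests that $n/(d+1)$ components should be identifiable. For generic local identifiability in the algebraic sense, this count is known to be correct when $L\ge2$ [5].

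Atomic norm minimization [6] offers a convex alternative. Candès and Fernandez-Granda [7] proved that it is exact when the frequencies are separated by $c_d/L$. They observed that in one dimension this allows about $n/4$ frequencies, against a ceiling of $n/2$. Tang *et al.* [8] treated randomly observed samples. Chi and Chen [1] extended that analysis to two dimensions at separation $2.38/L$, and pointed out that it carries over to any dimension. Poon, Keriven and Peyré [9] allowed arbitrary signs in general dimension, under a separation that grows with $d$. Kunis, Nagel and Strotmann [10] bounded the conditioning of the Vandermonde matrix at separation of order $(\log d)/L$. All these conditions admit only an exponentially small fraction of $n$.

In this paper, we ask whether this loss belongs to the convex program or to its analysis. We prove that atomic norm minimization reaches the parameter count up to a factor $O(\log 2d)$, for all amplitudes simultaneously. To our knowledge, this is the first guarantee for the program without an exponential loss in $d$.

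Section II formulates the problem, Section III states the main theorem, and Section IV explains why conventional arguments cannot prove it. Section V concludes, and the proof of the theorem occupies the Appendix. We write $j=\sqrt{-1}$, and $c,C$ denote positive numerical constants that may change from line to line.

## II. PROBLEM FORMULATION AND RELATED WORK

### A. Problem Formulation

Let $L\ge1$, $N=2L+1$, $J=\{-L,\dots,L\}^d$ and $n=N^d$. Equip $\mathbb C^J$ with the inner product $\langle a,b\rangle=n^{-1}\sum_k\bar a_kb_k$. The atoms $c(f)=(e^{j2\pi f^\top k})_{k\in J}$, with $f\in\mathbb R^d/\mathbb Z^d$, then have unit norm. We observe

$$x=\sum_{i=1}^r\alpha_i\,c(f_i),\tag{1}$$

where $\Omega=\{f_1,\dots,f_r\}$ consists of distinct frequencies and the $\alpha_i$ are nonzero complex numbers. As in [1], the atomic norm is

$$\|x\|_{\mathcal A}=\inf\Big\{\sum_i|\alpha_i'|\;:\;x=\sum_i\alpha_i'\,c(f_i')\Big\}.\tag{2}$$

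We call $\Omega$ *resolvable* if, for every choice of amplitudes, (1) is the only decomposition that attains (2). Since frequencies are continuous-valued, a guarantee should survive small displacements. We call $\Omega$ *robustly resolvable* if all configurations in some neighborhood of $(f_1,\dots,f_r)$ are resolvable. Let $r^\star(d,L)$ be the largest size of a robustly resolvable set.

### B. Conventional Approach

Let $\mathcal T$ be the space of trigonometric polynomials $Q(f)=\langle c(f),q\rangle$, $q\in\mathbb C^J$. Resolvability is certified by a dual polynomial $Q\in\mathcal T$ that takes the value $s_i=\alpha_i/|\alpha_i|$ at $f_i$ and has modulus less than one elsewhere. The constructions in [1], [7], [8] assume that

$$\min_{i\ne i'}\|f_i-f_{i'}\|_\infty\ge\Delta\tag{3}$$

in the wrap-around distance. They interpolate the signs with a rapidly decaying kernel, so that $Q=\sum_is_i\psi_i$ for polynomials $\psi_i$ independent of the signs.

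## III. THE NUMBER OF RESOLVABLE SINUSOIDS

**Theorem 1.** *There is a numerical constant $c>0$ such that for all $d\ge1$ and $L\ge1$,*

$$\max\Big\{L^d,\ \frac{c\,n}{d\log 2d}\Big\}\;\le\;r^\star(d,L)\;\le\;\frac{n}{d+1}.\tag{4}$$

The proof is in Appendix B. The bounds $L^d$ and $n/(d+1)$ are elementary, and the contribution is the remaining one. We have not optimized $c$, and our value improves on $L^d$ only in very high dimension.

The proof has three steps.

1. We draw the frequencies at random and project Dirichlet kernels onto the polynomials whose gradients vanish there. We show that the projector acts almost as a multiple of the identity on suitable test vectors. This is an analogue of the isotropic laws of random matrix theory [11]. We prove it by adding one frequency at a time, as in the sampling algorithm of [12].
2. The projected kernels can handle random signs. To handle all signs, we keep a random quarter of the frequencies and use the remaining kernels to cancel sidelobes. This step adapts the symmetrization and selection method of Giné and Zinn [13] and Talagrand [14].
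3. A periodic extension removes the dependence of the density on $L$.

## IV. LIMITS OF CONVENTIONAL CERTIFICATES

Each ingredient of the conventional approach forces an exponential loss. The first statement is elementary; see [15] for a sharper converse on separation.

**Proposition 1.** *If every set satisfying (3) is resolvable, then every such set has at most $(L+1)^d\le(2/3)^dn$ elements.*

*Proof.* Place $L+1$ equispaced frequencies with equal amplitudes on the first axis. Translating them along that axis leaves $x$ unchanged, so they are not resolvable. Hence $\Delta>1/(L+1)$, and the pigeonhole principle applies. □

**Proposition 2.** *Let $\psi_1,\dots,\psi_r\in\mathcal T$ satisfy $\psi_i(f_i)=1$ and $\|\sum_is_i\psi_i\|_\infty\le1$ for all $s\in\{\pm1\}^r$. Then $r\le0.98^d\,n$.*

*Proof.* Taking real parts, we may assume that the $\psi_i$ are real, so that $\sum_i|\psi_i|\le1$. Put

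$$D_1(t)=\frac{\sin\pi Nt}{N\sin\pi t},\qquad H(t)=ND_1(t)\,(1-2\theta\cos2\pi Nt),\qquad\theta=\frac1{8\pi^2}.$$

The Fourier coefficients of $H$ equal one on $\{-L,\dots,L\}$. With $y=\sin^2\pi Nt$, inequality (6) below gives $D_1^2\le1-y/\pi^2$. Hence

$$|H|/N\le(1-4\theta y)(1-2\theta+4\theta y)\le(1-\theta)^2<0.98.$$

Convolution with the $d$-fold tensor power of $H$ reproduces $\psi_i$, so $1\le0.98^dn\int|\psi_i|$. Summing over $i$ proves the claim. □

*Remark 1.* As $L\to\infty$, the best constant in the one-dimensional inequality used here tends to the Hörmander–Bernhardsson constant $0.5409\ldots$ [16], [17].

## V. CONCLUSIONS

Atomic norm minimization can resolve $n/(d+1)$ sinusoids up to a factor $O(\log 2d)$, whatever their amplitudes. We do not know whether the logarithm is necessary. For $d=2$, Theorem 1 places the asymptotic density between $1/4$ and $1/3$. The theorem concerns the atomic norm of the complete array. Whether the same density is reached by the semidefinite relaxation of [1], or under random subsampling, is left open.

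## APPENDIX A
## USEFUL LEMMAS

**Lemma 1** (Matrix Freedman inequality [18]). *Let $Z_i$ be Hermitian martingale differences of size $n'$. Suppose that $\|Z_i\|\le B$ and $\|\sum_i\mathbb E[Z_i^2\mid\text{past}]\|\le v$ almost surely. With probability at least $1-2n'e^{-t}$, all partial sums have norm at most $\sqrt{2vt}+Bt$.*

**Lemma 2** (Sudakov–Fernique and Dudley inequalities [19]). *For bounded $A\subset\mathbb R^p$ and a standard Gaussian vector $g$, let $\mathrm{wid}(A)=\mathbb E\sup_{a\in A}g^\top a$. A $1$-Lipschitz map between Euclidean spaces does not increase $\mathrm{wid}$. Moreover, $\mathrm{wid}(A)\le C\int_0^{\operatorname{diam}A}\sqrt{\log\mathcal N(A,\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number.*

## APPENDIX B
## PROOF OF THEOREM 1

We first give optimality conditions and prove the two elementary bounds. We then construct and verify dual polynomials for $L\le d^{12}$, and finally pass to larger arrays.

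### A. Optimality Conditions

**Lemma 3.** *Suppose that values and gradients on $\Omega$ can be prescribed arbitrarily within $\mathcal T$. Suppose also that there is $\kappa>0$ such that every unimodular $s\in\mathbb C^r$ admits $Q\in\mathcal T$ with*

$$Q(f_i)=s_i,\qquad\nabla Q(f_i)=0,\qquad|Q(f)|\le1-\kappa\operatorname{dist}(f,\Omega)^2.\tag{5}$$

*Then $\Omega$ is robustly resolvable.*

*Proof.* Take $s_i=\alpha_i/|\alpha_i|$. Any decomposition of $x$ satisfies $\sum|\alpha_i|=\sum\bar\alpha_i'Q(f_i')\le\sum|\alpha_i'|$. Equality forces its frequencies into $\Omega$, where the atoms are linearly independent. So $\Omega$ is resolvable.

The polynomials in (5) form a bounded subset of $\mathcal T$. Hence $|Q|^2$ has Hessian at most $-\kappa I$ on balls of fixed radius around the $f_i$, and stays uniformly below one elsewhere. After a small displacement of $\Omega$, the interpolation conditions can be restored by a correction that is small in $C^2$, uniformly in $s$. The corrected $|Q|^2$ is strictly concave on each ball and below one outside the balls. The first argument therefore applies again. □

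For the upper bound in (4), let the amplitudes be positive and let the frequencies range over a small neighborhood of a robustly resolvable set. Then (1) maps an open subset of $\mathbb R^{r(d+1)}$ continuously and injectively into $\{x:x_{-k}=\bar x_k\}\cong\mathbb R^n$. Invariance of domain gives $r(d+1)\le n$.

For the bound $L^d$, let $\Omega=(L^{-1}\mathbb Z/\mathbb Z)^d$ and

$$\psi(t)=\Big(\frac{\sin\pi Lt}{L\sin\pi t}\Big)^2\cos^2\pi t,$$

which has degree $L$. The $L$ translates of the first factor sum to one. The translates of $\psi$ therefore sum to at most $\cos^2(\pi\operatorname{dist}(t,L^{-1}\mathbb Z))$, and interpolating $s$ with their tensor products gives (5). Values and gradients can be prescribed by tensorizing trigonometric Hermite interpolation at $L$ points.

Since $L^d\ge3^{-d}n$, we may now assume that $d$ exceeds a large numerical constant.

### B. The Dirichlet Kernel

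Let $\sigma=2\pi\sqrt{L(L+1)/3}$, so that $N\le\sigma\le\pi N/\sqrt3$. For $k$ uniform on $J$, the functions $\omega_l(k)=2\pi k_l/\sigma$ are independent, with mean zero, variance one, and $\omega_l^2\le3$. For a unit vector $u\in\mathbb R^d$, write $\partial_u=\sigma^{-1}u^\top\nabla$. We call $\sigma$ times the Euclidean distance the *normalized distance*.

For $f=(t_1,\dots,t_d)$, define

$$D(f)=\prod_lD_1(t_l),\qquad W(f)=\prod_lw(t_l),\qquad w(t)=\big(1+\pi^{-2}N^2\sin^2\pi t\big)^{-1/2}.$$

Then $\langle c(f),c(h)\rangle=D(f-h)$ and $|\partial_u^2D|\le1$. In the identity $N^2/\sin^2\pi Nt=\sum_{a=0}^{N-1}1/\sin^2\pi(t+a/N)$, some term with $a\ne0$ is at least $N^2/\pi^2$. Hence

$$|D_1|\le w.\tag{6}$$

Let $\rho=\sigma\|f\|_2$. From $2|t|\le|\sin\pi t|\le\pi|t|$ on $[-\frac12,\frac12]$, we get

$$e^{-\rho^2/2}\le W(f)\le(1+\rho^2/9)^{-1/2}\le1-\tfrac1{20}\min\{1,\rho^2\}.\tag{7}$$

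From $1+(y+z)^2\le(1+y^2)^2(1+z^2)^2$, we get

$$W(f-f')\ge W(f-h)^2\,W(h-f')^2.\tag{8}$$

Put $\tau=2^{-d/10^4}$, and let $h$ be uniform on the grid $\mathcal G=((4N)^{-1}\mathbb Z/\mathbb Z)^d$. We have

$$\int w^{800}\le\int_{\mathbb R}\frac{dt}{1+400(2Nt/\pi)^2}\le\frac1{4N}.$$

Since $w$ is unimodal with maximum one, the average of $w^{800}$ over any translate of the one-dimensional grid is at most $1/(2N)$. By Markov's inequality, for every $f$,

$$\Pr\big(W(h-f)>\tau^8\big)\le\tau^{-6400}(2N)^{-d}\le\tau^2/n.\tag{9}$$

### C. Construction of Interpolation Kernels

Until Appendix B-F, assume that $L\le d^{12}$. Set

$$\Lambda=C_1d\log d,\qquad R=\lfloor c_0n/\Lambda\rfloor.$$

We choose $C_1$ large, then $c_0$ small, and then $d$ large. In particular, $\tau$ is smaller than any fixed negative power of $Nd$. "With high probability" means with probability tending to one as $d\to\infty$, uniformly in $L$.

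We enlarge the gradient constraints so that their translates form a tight frame. Let $\mathcal F\subset\mathbb C^J$ be spanned by the $3d$ functions

$$\omega_l,\qquad\sqrt{(3-\omega_l^2)/2}\;e^{\pm j2\pi(k_{l+1}+k_{l+2})/N},\qquad l\in\mathbb Z/d\mathbb Z,$$

and let $\mathcal F^+$ be spanned by $\mathcal F$ and the constant $1$. These $3d+1$ functions are orthonormal. Indeed, if one of two distinct functions contains an exponential, their conjugate product depends on some coordinate only through a nontrivial character modulo $N$.

Let $U_f$ denote multiplication by $c(f)$. Let $P_f$ and $P_f^+$ be the orthogonal projectors onto $U_f\mathcal F$ and $U_f\mathcal F^+$. The squared moduli of the basis functions of $\mathcal F$ sum to $3d$ at every $k$. Averaging over $h\in\mathcal G$ retains only the diagonal of a projector, so

$$\mathbb EP_h=\frac{3d}nI,\qquad\mathbb EP_h^+=\frac{3d+1}nI.\tag{10}$$

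Let $\mathcal P$ consist of the unit ball of $\mathcal F^+$ and the functions $\frac12(u^\top\omega)^2$ with $\|u\|_2=1$. Each $g\in\mathcal P$ has norm at most one. It is a sum of functions of at most three coordinates, whose sup norms total at most $Cd$. By (6) and $w\ge1/N$, we have $|\langle U_hg',U_fg\rangle|\le Cd^2N^6W(f-h)$ for $g,g'\in\mathcal P$. Hence

$$\|P_h^+U_fg\|\le\tau/2\quad\text{whenever }W(f-h)\le\tau^2.\tag{11}$$

Let $\mathcal Z$ be the set of vectors $U_fg+U_{f'}g'$ of norm at most one, with $g,g'\in\mathcal P$ and arbitrary $f,f'$. These vectors depend on $O(d)$ bounded real parameters with Lipschitz constant $d^C$. So $\mathcal Z$ contains an $\epsilon$-net of size at most $(d/\epsilon)^{Cd}$ for $\epsilon\le1$.

Draw $f_1,\dots,f_R$ independently and uniformly from $\mathcal G$, one at a time. A grid point $h$ is *free* if $W(h-f_i)\le\tau^8$ for every $f_i$ accepted so far. We accept a draw exactly when it is free. Let $\mathcal I$ be the set of accepted indices.

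For any $f$, let $\nu(f)\in\mathcal I$ maximize $W(f-f_i)$. By (8), every other $i\in\mathcal I$ has $W(f-f_i)\le\tau^2$. By (7), $\nu(f)=i$ whenever $f$ is within normalized distance one of $f_i$.

**Lemma 4.** *With high probability, $|\mathcal I|\ge R/2$ and*

$$\Big\|\sum_{i\le R}P_{f_i}^+\Big\|\le2\Lambda,\qquad\sum_{i\in\mathcal I}|\langle a,c(f_i)\rangle|^2\le7\|a\|^2\quad\text{for all }a.\tag{12}$$

The proof is in Appendix C. We next consider $R+1$ *schedules* of constraints. In schedule $0$, every step uses $\mathcal F$. In schedule $\nu\ge1$, step $\nu$ uses $\mathcal F$ and all other steps use $\mathcal F^+$.

Given a schedule, let $P_{i,h}\in\{P_h,P_h^+\}$ be the projector used at step $i$, and let $p_i$ be its rank. Let $\Pi_i$ be the orthogonal projector onto the common kernel of the $P_{i',f_{i'}}$ with $i'\le i$ accepted. Put

$$\gamma_i=1-\frac{p_1+\dots+p_i}n\ge\frac12,\qquad X_i=\Pi_i/\gamma_i.$$

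**Lemma 5.** *With high probability, the following holds in every schedule. The ranges of $P_{i,f_i}$, $i\in\mathcal I$, are linearly independent. Moreover,*

$$|\langle a,X_Rb\rangle-\langle a,b\rangle|\le\tau^{1/3}\tag{13}$$

*for all $a,b\in\mathcal Z$ such that $\|P_{i,f_i}b\|\le\tau$ for every $i\in\mathcal I$.*

The proof is in Appendix D. Fix an outcome satisfying both lemmas. Write $\Pi$ and $X$ for the final operators of schedule $0$, and define

$$\psi_i(f)=\langle c(f),Xc(f_i)\rangle,\qquad i\in\mathcal I.$$

Since $\omega_l\in\mathcal F$, each $\psi_i$ has zero gradient at every accepted frequency.

Let $\mathcal V\subset\mathbb C^{\mathcal I}$ be the set of sidelobe vectors

$$v_i=\partial\psi_i(f)-\mathbf 1_{\{i=\nu(f)\}}\,\partial D(f-f_i),$$

where $f$ is arbitrary and $\partial$ is the identity or some $\partial_u^2$. We claim that

$$\|v\|_2^2\le CR/n\qquad\text{for all }v\in\mathcal V.\tag{14}$$

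To prove this, let $\nu=\nu(f)$. Put $a=U_fg$ with $g=1$ or $g=\frac12(u^\top\omega)^2$, and $b=a-P_{f_\nu}a\in\mathcal Z$. Then $\Pi a=\Pi b$. By (11), the vector $b$ meets the condition of Lemma 5 in schedules $0$ and $\nu$.

Let $\Pi'$ be the final projector of schedule $\nu$. Then $\Pi-\Pi'$ is an orthogonal projector, and $\Pi'c(f_i)=0$ for $i\in\mathcal I\setminus\{\nu\}$. The two values of $\gamma_R$ differ by $(R-1)/n$. Hence (12) and (13) give

$$\sum_{i\in\mathcal I\setminus\{\nu\}}|\langle a,\Pi c(f_i)\rangle|^2\le7\langle b,(\Pi-\Pi')b\rangle\le7\big(R/n+2\tau^{1/3}\big).$$

For the remaining entry, $\langle b,c(f_\nu)\rangle=\langle a,c(f_\nu)\rangle$ because $1\perp\mathcal F$. So (13) gives $|\langle a,Xc(f_\nu)\rangle-\langle a,c(f_\nu)\rangle|\le\tau^{1/3}$. This proves (14).

### D. Construction of the Dual Polynomial

Let $\mathcal K$ be the closed convex hull of $\{e^{j\theta}v:v\in\mathcal V,\ \theta\in\mathbb R\}$. For fixed $\nu$, the vector $v$ is a $C$-Lipschitz function of $a$, by (12). There are at most $n$ values of $\nu$, so the set generating $\mathcal K$ has covering numbers at most $(d/\epsilon)^{Cd}$. Lemma 2 and (14) yield

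$$\mathrm{wid}(\mathcal K)\le C\sqrt{(R/n)\,d\log d}\le C\sqrt{c_0}.$$

Let $\delta_i$, $i\in\mathcal I$, be independent Bernoulli variables with mean $1/4$. Symmetrize, and then compare the resulting random signs with standard Gaussians $g_i$. Since $v\mapsto(|v_i|)_i$ is $1$-Lipschitz,

$$\mathbb E\sup_{v\in\mathcal K}\sum_i(\delta_i-\tfrac14)|v_i|\le C\,\mathbb E\sup_{v\in\mathcal K}\sum_ig_i|v_i|\le C\,\mathrm{wid}(\mathcal K).$$

The supremum is nonnegative because $0\in\mathcal K$. For small $c_0$, the inequalities of Markov and Chebyshev give a set $S=\{i:\delta_i=1\}$ with $|S|\ge R/10$ and

$$\sum_{i\in S}|v_i|-\frac14\|v\|_1\le\frac1{160}\qquad\text{for all }v\in\mathcal K.\tag{15}$$

Take $\Omega=\{f_i:i\in S\}$. For $z\in\mathbb C^{\mathcal I}$, write

$$Q_z=\sum_iz_i\psi_i,\qquad\|z\|_{\mathcal K}=\max_{v\in\mathcal K}\operatorname{Re}\sum_iz_iv_i.$$

By the definition of $\mathcal V$,

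$$|\partial Q_z(f)-z_{\nu(f)}\,\partial D(f-f_{\nu(f)})|\le\|z\|_{\mathcal K}.\tag{16}$$

Let $s$ be supported on $S$ with $\|s\|_\infty\le1$. The minimax theorem and (15) give

$$\min_{\|y\|_\infty\le1/4}\|s+y\|_{\mathcal K}=\max_{v\in\mathcal K}\Big(\operatorname{Re}\sum_is_iv_i-\frac14\|v\|_1\Big)\le\frac1{160}.$$

For a minimizer $y$, (16) shows that $Q_{s+y}$ matches $s$ on $\Omega$ to within $\frac14+\frac1{160}<\frac12$. Apply the same step repeatedly to the rescaled residual, and sum the geometric series. This produces $z$ with

$$Q_z(f_i)=s_i\ \ (i\in S),\qquad|z_i|\le\tfrac12\ \ (i\notin S),\qquad\|z\|_{\mathcal K}\le\tfrac1{80}.$$

### E. Verification of (5)

If $\nu(f)\notin S$, then $|Q_z(f)|\le\frac12+\frac1{80}$ by (16).

Now let $i\in S$. Evaluating (16) at $f_i$ gives $|z_i-s_i|\le\frac1{80}$. On the set $\{\nu(f)=i\}$, the function $E=Q_z-s_iD(\cdot-f_i)$ therefore satisfies $|E|\le\frac1{40}$ and $|\partial_u^2E|\le\frac1{40}$. This set contains the normalized unit ball around $f_i$, and $E$ and $\nabla E$ vanish at $f_i$. Taylor's formula, (6) and (7) now give

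$$|Q_z(f)|\le1-\tfrac1{40}\min\{1,\rho(f)^2\}\qquad\text{for all }f,\tag{17}$$

where $\rho(f)$ is the normalized distance from $f$ to $\Omega$.

Gradients on $\Omega$ can be prescribed, by the linear independence in Lemma 5. Values can then be adjusted with the polynomials $Q_z$, which leave those gradients unchanged. Lemma 3 applies, and $|\Omega|\ge cn/(d\log d)$.

### F. Extension to Large Arrays

Let $L>d^{12}$. Put $L_0=d^{11}$, $\beta=d^{10}$ and $M=\lfloor L/(L_0+2\beta)\rfloor$. In the variable $y=Mf$, the space $\mathcal T$ contains every $M$-periodic polynomial with spectrum in $[-L_0-2\beta,L_0+2\beta]^d$.

Let $\Omega_0$ be the set constructed above for $L_0$, and let $\Omega=\Omega_0+\mathbb Z^d$ modulo $M$. Since $M(2L_0+1)\ge(1-4/d)N$,

$$|\Omega|=M^d|\Omega_0|\ge cn/(d\log d).$$

The new normalized distance is between one and two times the old one.

Consider the Fejér kernel

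$$K(y)=\prod_l\frac{\sin^2\pi\beta y_l}{\beta M^2\sin^2(\pi y_l/M)},$$

which has integral one and spectrum in $[-\beta,\beta]^d$. Each factor is at most $1/(4\beta y_l^2)$ for $|y_l|\le M/2$. With $\zeta=d^{-9/2}$, the mass of $K$ on $\{\|y\|_\infty\ge\frac12\}$ is thus at most $d/\beta=\zeta^2$. Since $K$ is the square of a function with spectrum in $[-\beta/2,\beta/2]^d$, Cauchy–Schwarz bounds the integral of $|\partial K/\partial y_l|$ over that region by $2\pi\beta\zeta$.

Let $s:\Omega\to\mathbb C$ be bounded by one. For each $h$, let $Q^{(h)}$ be a $1$-periodic polynomial from Appendix B-D that matches $s$ on $\Omega\cap(h+[-\frac12,\frac12)^d)$. Finitely many such polynomials suffice. Set

$$H_s(y)=\int K(y-h)\,Q^{(h)}(y)\,dh.$$

By (17), $|H_s|\le1-\frac1{160}\min\{1,\rho^2\}$.

Call the values on $\Omega$ and the scaled derivatives $(2\pi\beta)^{-1}\partial/\partial y_l$ on $\Omega$ the *data* of a polynomial, measured in the maximum norm. Each $Q^{(h)}$ has zero gradient on $\Omega$, and $\int\nabla K=0$. By the tail bounds, the data of $H_s$ are within $2\zeta$ of values $s$ and zero derivatives.

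With $s^\pm(y)=s(y)e^{\mp j2\pi\beta y_l}$, the polynomial

$$\frac1{2j}\big(e^{j2\pi\beta y_l}H_{s^+}-e^{-j2\pi\beta y_l}H_{s^-}\big)\in\mathcal T$$

is bounded by one. To within $4\zeta$, its $l$th scaled derivative on $\Omega$ is $s$ and its other data vanish. Any data of norm one can therefore be matched to within $(4d+2)\zeta\le\frac12$ by a polynomial bounded by $d+1$. By iteration, they can be matched exactly by one bounded by $2(d+1)$.

For unimodular $s$, correct $H_s$ in this way. We obtain $Q\in\mathcal T$ with values $s$ and zero gradient on $\Omega$, such that

$$|Q|\le1-\tfrac1{160}\min\{1,\rho^2\}+\eta,\qquad\eta=8d^{-7/2}.$$

For $\rho\ge\rho_1:=\sqrt{320\eta}$, this gives $|Q|\le1-\frac1{320}\min\{1,\rho^2\}$.

It remains to treat $\rho<\rho_1$. Points of $\Omega$ are at normalized distance at least two, and Bernstein's inequality gives $\big|\partial_u^3|Q|^2\big|\le Cd^{3/2}$. Along a ray from a point of $\Omega$, the ratio $(|Q|^2-1)/\rho^2$ thus varies by at most $Cd^{3/2}\rho_1=O(d^{-1/4})$ on $(0,\rho_1]$. It is at most $-1/320$ at $\rho_1$, and hence at most $-1/400$ throughout. So (5) holds, and Lemma 3 completes the proof of Theorem 1. □

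## APPENDIX C
## PROOF OF LEMMA 4

*Proof.* By (9), each draw is rejected with probability at most $\tau^2$, so $|\mathcal I|\ge R/2$ with high probability. By (10), $\sum_i\mathbb EP_{f_i}^+\preceq I$. Lemma 1 with $B=v=1$ and $t=\Lambda$ gives the first bound in (12).

Define $y_i\in\mathbb R^R$ by $(y_i)_{i'}=D(f_i-f_{i'})$ if $i'<i$ and both are accepted, and $(y_i)_{i'}=0$ otherwise. The Gram matrix of the accepted atoms has norm at most $1+2\|\sum_iy_iy_i^\top\|^{1/2}$.

We have $\|y_i\|_2^2\le\sum_{i'\ne i}\min\{D(f_i-f_{i'})^2,\tau\}$. Given $f_i$, these terms are independent and have mean at most $1/n$. By Lemma 1 and a union bound, $\max_i\|y_i\|_2^2\le3R/n$ with high probability.

As long as the earlier draws satisfy the first bound in (12), every $z\in\mathbb R^R$ obeys

$$\mathbb E\big[(z^\top y_i)^2\mid\text{past}\big]\le\frac1n\Big\|\sum_{i'\in\mathcal I,\ i'<i}z_{i'}c(f_{i'})\Big\|^2\le\frac{2\Lambda}n\|z\|_2^2.$$

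Stop when that bound fails, and replace $y_i$ by zero when $\|y_i\|_2^2>3R/n$. Apply Lemma 1 to the centered matrices $y_iy_i^\top$, with $B=3R/n$, $v=6\Lambda R^2/n^2$ and $t=\Lambda$. Since $\Lambda R\le n$, we get $\|\sum_iy_iy_i^\top\|\le2+\sqrt{12}+3<9$ with high probability. The Gram matrix then has norm at most $7$. □

## APPENDIX D
## PROOF OF LEMMA 5

*Proof.* Fix a schedule and put $G_i=X_i-I$. Then $G_0=0$ and $\|G_i\|\le1$. Given $b\in\mathcal Z$ and $\epsilon\in[\tau,\frac12]$, call step $i$ *regular for $b$* if:

1. $\|\sum_{i'<i}P_{f_{i'}}^+\|\le2\Lambda$;
2. $\|P_h^+G_{i-1}P_h^+\|\le\epsilon$ and $\|P_h^+G_{i-1}b\|\le\epsilon$ for every $h$ that is free before step $i$;
3. either $f_i$ is rejected or $\|P_{i,f_i}b\|\le2\tau$.

*Step 1: a martingale estimate.* Fix $a,b\in\mathcal Z$, $t\ge1$, and a block of at most $m$ steps following step $i_0$. We claim that with probability at least $1-4e^{-t}$, for as long as the steps of the block are regular for $b$,

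$$|\langle a,(G_i-G_{i_0})b\rangle|\le C\epsilon\Big(\frac{md}n+\sqrt{\frac{mdt}n}+t\Big).\tag{18}$$

If regularity is also required for $a$, the last term $t$ can be replaced by $\epsilon t$.

Condition on a past that satisfies conditions 1 and 2. Write $X=X_{i-1}$, $h=f_i$ and $P=P_{i,h}$. If $h$ is free, then $PXP$ is invertible on the range of $P$. Its inverse there is $P+\Gamma$, with $\Gamma=P\Gamma P$ and $\|\Gamma\|\le2\epsilon$, and

$$\Pi_i=\Pi_{i-1}-\gamma_{i-1}X(P+\Gamma)X.$$

Since $X^2=X/\gamma_{i-1}$, it follows that

$$X_i-X=\frac{\gamma_{i-1}}{\gamma_i}\Big(\frac{p_i}nX^2-\mathbf 1_{\{h\text{ free}\}}X(P+\Gamma)X\Big).\tag{19}$$

Let $\xi=\langle PXa,(P+\Gamma)PXb\rangle$ if $h$ is free and $\|Pb\|\le2\tau$, and let $\xi=0$ otherwise. In the first case $\|PXb\|\le3\epsilon$. Together with (10), this gives

$$|\xi|\le6\epsilon\|PXa\|\le12\epsilon,\qquad\mathbb E|\xi|^2\le C\epsilon^2d/n.$$

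By (10), $\mathbb E\langle PXa,PXb\rangle=(p_i/n)\langle a,X^2b\rangle$. The mean of $\xi$ differs from this for three reasons.

- The term with $\Gamma$ contributes at most $C\epsilon d/n$, by (10) and Cauchy–Schwarz.
- The event $\|Pb\|>2\tau$ has probability at most $2\tau^2/n$, by (9) and (11).
- Points that are not free are omitted. Such a point equals $f_{i'}+h'$ with $i'<i$, $h'\in\mathcal G$ and $W(h')>\tau^8$. By condition 1 and (9), every vector $y$ satisfies

$$\mathbb E\,\mathbf 1_{\{h\text{ not free}\}}\|Py\|^2\le\frac1{|\mathcal G|}\sum_{h':\,W(h')>\tau^8}\ \sum_{i'<i}\|P_{f_{i'}}^+U_{-h'}y\|^2\le\frac{2\Lambda\tau^2}n\|y\|^2.$$

Hence $|\mathbb E\xi-(p_i/n)\langle a,X^2b\rangle|\le C\epsilon d/n$.

Stop before condition 1 or 2 fails, or just after condition 3 fails. At regular steps, $\xi$ is the random term of (19) tested on $a$ and $b$. Lemma 1, applied to real and imaginary parts, gives (18). For the variant, also set $\xi=0$ when $\|Pa\|>2\tau$. Then $|\xi|\le18\epsilon^2$, and the other estimates remain valid.

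*Step 2: two free grid points.* Let $\mathcal B$ be a $\frac14$-net of the unit sphere of $\mathcal F^+$, of size $e^{Cd}$. Split the steps into blocks of length $m=\lfloor c_2n/(d\Lambda)\rfloor$, with $c_2$ a small numerical constant. For $c_0$ small enough, there are at most $\frac12\log_2(1/\tau)$ blocks.

In block $\ell$, apply the variant of (18) with $\epsilon=2^\ell\tau\le\sqrt\tau$ and $t=\Lambda$, to all pairs from $\{U_hg:h\in\mathcal G,\ g\in\mathcal B\}$. The right side is at most $\epsilon/4$. There are at most $e^{Cd\log d}$ choices of pair, block and schedule, so for large $C_1$ all these estimates hold with high probability. Assume also (12).

We show by induction on $i$ that, throughout block $\ell$,

$$\|P_h^+G_iP_{h'}^+\|\le2^\ell\tau\qquad\text{for all }h,h'\text{ free after step }i.\tag{20}$$

Such points were free at all earlier times. By (11) and the induction hypothesis, the steps of the block up to $i$ are regular for the net vectors at $h$ and $h'$. The norm in (20) was at most $\epsilon/2$ at the start of the block. Passing from the nets to the spheres costs a factor two, so the norm has since changed by at most $\epsilon/2$. This proves (20).

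In particular, $PXP$ is invertible on the range of $P$ at every accepted step. This proves the asserted linear independence.

*Step 3: arbitrary test vectors.* Let $\mathcal Z_0\subset\mathcal Z$ be a $\tau$-net, of size $e^{Cd^2}$. We use (18) twice more, with $i_0=0$, $m=R$ and $t=d^3$. This value of $t$ permits all the union bounds.

First take $a\in\mathcal Z_0$, $b=U_hg$ with $h\in\mathcal G$ and $g\in\mathcal B$, and $\epsilon=\sqrt\tau$. By (20), the steps are regular for $b$ while $h$ remains free. Hence

$$\|P_h^+G_ia\|\le Cd^3\sqrt\tau\le\tau^{2/5}$$

for all $a\in\mathcal Z_0$ and all $h$ free after step $i$.

Condition 2 now holds for every $b\in\mathcal Z_0$ with $\epsilon=\tau^{2/5}$. Applying (18) again gives $|\langle a,G_Rb\rangle|\le Cd^3\tau^{2/5}$ for all $a,b\in\mathcal Z_0$ such that $\|P_{i,f_i}b\|\le2\tau$ on $\mathcal I$. If $b$ is as in Lemma 5, its nearest net point has this property. Passing from $\mathcal Z_0$ to $\mathcal Z$ costs at most $2\tau$, and (13) follows. □
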